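# The exact rate of two-step convex aggregation for the variance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex aggregate of the variance function introduced by Zaoui (2021). It uses one validation sample of size $N$ twice: first to combine $M_1$ estimators of the mean, then to combine $M_2$ estimators of the variance that depend on the first weights. In the Gaussian model with variance bounded below, we determine its worst-case excess risk up to constants, for all $N$, $M_1$ and $M_2$. For $M_1>\sqrt N$, the first step costs $\log^{3/2}(eM_1/\sqrt N)/\sqrt N$, and no other second step has a smaller worst-case cost. The upper bound needs no continuity of the candidates in the weights. It follows from a coupling of the in-sample squared residuals with a fresh sample of true squared errors. For bounded responses, an example with $M_1=2N^2$ and $M_2=2$ makes every second step inconsistent.

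**Keywords:** Regression, Conditional variance function, Aggregation, Sample reuse, Lower bounds

## 1 Introduction

An estimate of the noise level is needed to build confidence intervals, to weight observations and to decide when a predictor should abstain. Let $(X,Y)\in\mathbb R^d\times\mathbb R$, and write
$$f^*(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x).$$

Zaoui [26] estimates $\sigma^2$ by two convex aggregations. A validation sample first chooses weights $\hat\lambda$ for the mean. Candidates for the variance are then trained using $\hat\lambda$, and the *same* validation sample combines them. Through $\hat\lambda$, the candidates depend on the data that will judge them.

Let $\delta^2$ be the approximation error for the mean. Theorem 2 of [26] assumes that the candidates are Lipschitz in the weights. It states an oracle inequality with remainder
$$\delta^{1/2}+\Big(\frac{\log M_1}{N}\Big)^{1/8}\ \text{ for Gaussian noise},\qquad \delta+\Big(\frac{\log M_1}{N}\Big)^{1/4}\ \text{ for bounded }Y. \tag{1}$$
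We ask how far (1) can be improved. The answer depends on how much the weights reveal about the validation sample.

### 1.1 Related work

Three lines of work are relevant.

**Variance estimation and aggregation.** Regression on squared residuals is classical [8]. The optimal rate of convex aggregation for a fixed dictionary is due to Tsybakov [22], and Lecué [12] showed that empirical risk minimization attains it. Peng [19] treats dictionaries of affine estimators. Oracle inequalities with an estimated nuisance function are given in [9, 11], using sample splitting. Splitting is removed in [4] for finite-dimensional targets and stable learners. These results do not cover a dictionary that depends arbitrarily on weights fitted to the same sample.

**Reuse of a sample.** Adaptive data analysis controls reuse through differential privacy or stability in total variation [1, 7], compression [5], or mutual information [21, 25]. The weights $\hat\lambda$ are deterministic and real-valued, and their mutual information with the sample is typically infinite. We prove that the observation noise already supplies a suitable form of stability. Our lower bounds follow the pattern of [10, 18]: learn which points are in the sample, then ask a question that those points cannot answer. Here the learning must be done by a single least squares fit.

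**Gaussian noise and convex projections.** We use Stein's formula for the degrees of freedom of a projection [17] and the polyhedral conditioning of selective inference [13]. Conditioning on the solution of a convex program also appears in [2], for Gaussian designs. We also use Marton's sequential coupling [15] and Caffarelli's contraction theorem [3], the latter in the spirit of the stability estimates of [6].

### 1.2 Main contribution

Put $L(M)=1+\log_+(M/\sqrt N)$ and
$$\psi(M)=\begin{cases}M/N,& M\le\sqrt N,\\ \sqrt{L(M)/N},& M>\sqrt N,\end{cases}\qquad\qquad \rho(M)=L(M)\,\psi(M).$$
The function $\psi$ is the classical rate of convex aggregation. We prove three results.

1. In the Gaussian model, the worst-case excess risk of Zaoui's estimator has exact order
$$\min\{1,\ \delta^2+\rho(M_1)+\psi(M_2)\},$$
with or without the Lipschitz condition. For dictionaries of polynomial size, $N^{-1/8}$ in (1) becomes $N^{-1/2}$ up to logarithms. No second step can avoid the terms $\rho(M_1)$ and $\psi(M_2)$.
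2. Each half of the sample of features and squared residuals can be coupled with an ideal sample independent of $\hat\lambda$. The expected fraction of points that differ is $O(\delta^2+\rho(M_1))$.
3. For bounded $Y$, every second step can have error of constant order, with $M_1$ polynomial in $N$ and with the Lipschitz condition in force.

To our knowledge, (1) is the only earlier bound for this estimator, and the coupling is new.

### 1.3 Outline

Section 2 describes the estimators and Section 3 states the results. The proofs are in the Appendix.

**Notations.** We write $[p]=\{1,\dots,p\}$ and $\Lambda^p$ for the probability simplex of $\mathbb R^p$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\|\cdot\|$ is the norm of $L^2(P_X)$. We set $Z=(Y-f^*(X))^2$, and $Pg$ is the integral of $g$ under the law of $(X,Z)$. The constants $c,C>0$ depend at most on the number $b$ of Section 3.1 and may change from line to line. The dimension $d$ plays no role, since a Borel isomorphism moves every example to $\mathbb R$.

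## 2 Aggregation estimators

### 2.1 Convex aggregation

As usual in aggregation, we condition on the training sample. It provides functions $f_1,\dots,f_{M_1}$ and, for each $\lambda\in\Lambda^{M_1}$, candidates $v_{\lambda,1},\dots,v_{\lambda,M_2}$ for the variance. The candidates are jointly measurable in $(\lambda,x)$. We assume $N,M_1,M_2\ge2$ and write
$$f_\lambda=\sum_j\lambda_jf_j,\qquad v_{\lambda,\beta}=\sum_m\beta_mv_{\lambda,m}.$$

Given an i.i.d. sample $\mathcal D_N=(X_i,Y_i)_{i\le N}$, the procedure of [26] computes
$$\hat\lambda\in\arg\min_{\lambda\in\Lambda^{M_1}}\sum_i(Y_i-f_\lambda(X_i))^2,\qquad \hat Z_i=(Y_i-f_{\hat\lambda}(X_i))^2,$$
$$\hat\beta\in\arg\min_{\beta\in\Lambda^{M_2}}\sum_i(\hat Z_i-v_{\hat\lambda,\beta}(X_i))^2,\qquad \hat\sigma^2_{\mathtt C}=v_{\hat\lambda,\hat\beta}.$$
Ties for $\hat\lambda$ are broken by a fixed measurable rule that depends only on the set of minimizers, for instance least Euclidean norm. An unrestricted choice could itself encode the sample. Any measurable choice of $\hat\beta$ is allowed.

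### 2.2 Other second steps

A *second-step rule* is any estimator $\hat v$ computed from $\mathcal D_N$, the dictionary $(f_j)$, the weights $\hat\lambda$ and the functions $v_{\hat\lambda,1},\dots,v_{\hat\lambda,M_2}$. It need not return a convex combination. It has no access to the training sample or to the candidates at other values of $\lambda$.

With the oracle of [26], define
$$\mathcal E(\hat v)=\mathbb E\|\hat v-\sigma^2\|^2-\mathbb E\min_{\beta\in\Lambda^{M_2}}\|v_{\hat\lambda,\beta}-\sigma^2\|^2,\qquad \delta=\min_{\lambda\in\Lambda^{M_1}}\|f_\lambda-f^*\|.$$
An *instance* consists of the law of $(X,Y)$, the dictionary and the candidates.

## 3 Main results

### 3.1 Assumptions

Fix $b\ge2$.

**Assumption 1.** The functions $f^*$, $\sigma^2$, $f_j$ and $v_{\lambda,m}$ are bounded in absolute value by $b$.

**Assumption 2.** $Y=f^*(X)+\sigma(X)\xi$, where $\xi$ is standard normal and independent of $X$, and $\sigma^2\ge1/b$.

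**Assumption 3.** For all $m,\lambda,\lambda'$, we have $\int|v_{\lambda,m}-v_{\lambda',m}|\,dP_X\le|\lambda-\lambda'|_1$.

Assumption 3 is the Lipschitz condition of [26]. Our upper bounds do not use it, and our lower bounds satisfy it. The condition $\sigma^2\ge1/b$ is absent from [26]. Remark 1 shows that it cannot be dropped.

### 3.2 Upper bound for $\hat\sigma^2_{\mathtt C}$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal E(\hat\sigma^2_{\mathtt C})\le C\{\delta^2+\rho(M_1)+\psi(M_2)\}.$$

Uniform convergence over $\lambda$ is unavailable, because the candidates may depend on every digit of $\lambda$. We use the following result instead.

**Theorem 2.** *Under Assumptions 1 and 2, there exist, on an extension of the probability space, i.i.d. copies $(X_i',Z_i')_{i\le N}$ of $(X,Z)$, jointly independent of $\hat\lambda$, such that for every $i\in[N]$,*
$$\mathbb E\Big[(1+\hat Z_i+Z_i')\,\mathbf 1\{(X_i,\hat Z_i)\ne(X_i',Z_i')\}\Big]\le C\Big\{\delta^2+\frac{N}{N-i+1}\,\rho(M_1)\Big\}.$$

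We sketch the proof. Given the design and $\hat\lambda$, the noise is a Gaussian vector restricted to a convex set. Stein's formula and a count of faces show that its conditional mean has squared norm $O(N\rho(M_1))$ on average. Log-concavity then forces a typical coordinate to be close to a slightly shifted Gaussian. Squaring cancels the first-order effect of the shift. Finally, the density of a residual at zero controls the change in the law of $\hat\lambda$ when that observation is deleted. This limits what $\hat\lambda$ reveals about the design.

The coupling applies to other statistics as well.

**Corollary 1.** *Let $q_{\lambda,1},\dots,q_{\lambda,M}$ be jointly measurable functions of $(\lambda,x,z)$ with values in $[-1,1]$. Under Assumptions 1 and 2,*
$$\mathbb E\max_{m\le M}\Big|\frac1N\sum_iq_{\hat\lambda,m}(X_i,\hat Z_i)-Pq_{\hat\lambda,m}\Big|\le C\Big\{\delta^2+\rho(M_1)+\sqrt{\frac{\log(2M)}N}\Big\}.$$

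For comparison, if $\hat\lambda$ could be described in $N\rho(M_1)$ bits, the bounds of [21, 25] would give only $\sqrt{\rho(M_1)}$ for the cost of reuse.

### 3.3 Lower bound in the Gaussian model

**Theorem 3.** *Let $N,M_1,M_2\ge2$.*

*(a) For every second-step rule $\hat v$, some instance satisfying Assumptions 1–3 with $\delta=0$ has*
$$\mathcal E(\hat v)\ge c\min\{1,\rho(M_1)+\psi(M_2)\}.$$

*(b) For every $\delta_0\in[0,1]$,*
$$\sup\mathcal E(\hat\sigma^2_{\mathtt C})\asymp\min\{1,\delta_0^2+\rho(M_1)+\psi(M_2)\}.$$
*The supremum is over instances with $\delta\le\delta_0$ that satisfy Assumptions 1 and 2. Its order is unchanged if Assumption 3 is added.*

In particular, for fixed $M_2$ and $\delta=0$, the worst-case excess risk tends to zero if and only if $\log M_1=o(N^{1/3})$. Aggregation of the mean alone needs only $\log M_1=o(N)$.

When $M_1>\sqrt N$, the construction spreads the weights over about $\sqrt{NL(M_1)}$ groups of dictionary elements. In each group, the chosen elements certify that about $L(M_1)$ atoms of mass of order $1/N$ are absent from the sample. The two variance candidates differ only on these atoms.

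### 3.4 Lower bound for bounded $Y$

**Theorem 4.** *Let $N\ge2$, $M_1=2N^2$ and $M_2=2$. For every second-step rule $\hat v$, there is an instance satisfying Assumptions 1 and 3, with $Y\in\{-1,0,1\}$, $f^*=0$, $\delta=0$ and $\sigma^2\ge1/3$, such that*
$$\mathbb E\|\hat v-\sigma^2\|^2\ge\frac1{300},\qquad\text{while}\qquad \min_m\|v_{\lambda,m}-\sigma^2\|^2\le\frac1N\quad\text{for every }\lambda.$$

Thus boundedness and the Lipschitz condition do not imply the second bound in (1) with constants independent of $M_1$. The proof in [26] contains a further term of order $((M_1+M_2)\log N/N)^{1/2}$, which is omitted from the statement there. Theorem 4 shows that this term cannot be replaced by one that is logarithmic in $M_1$.

**Remark 1.** Theorem 1 fails without a lower bound on $\sigma^2$. Take $\sigma=0$ and $f^*=1/N$, and let the $f_j$ be the indicators of $N^2$ equiprobable cells, so that $\delta\le1/N$. Use the candidates $1/2$ and $(1-Nf_\lambda)_+$. With probability at least $1/2$, no cell is hit twice. Then $\hat\lambda$ is uniform on the occupied cells, every $\hat Z_i$ is zero, and the procedure chooses the second candidate. Its error is $1-1/N$, against $1/4$ for the first.

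## 4 Conclusion

Under nondegenerate Gaussian noise, the validation sample can be used for both convex aggregations with arbitrary bounded candidates. The remainder is $\delta^2+\rho(M_1)+\psi(M_2)$, and each term is attained. Under discrete noise the same reuse can destroy consistency.

The lower bounds concern worst-case candidates, so particular learners may behave better. We have not determined the rate for bounded noise with a density, such as the uniform noise in the experiments of [26].

# Appendix

The facts (F1)–(F5) and Lemmas 1–3 are collected in Section E.

## A Proof of Theorem 1 and Corollary 1

We use Theorem 2, which is proved in Section B. Write $W_i=(X_i,\hat Z_i)$ and $W_i'=(X_i',Z_i')$. Let $\mathcal V$ be the convex hull of the candidates at $\hat\lambda$. Let $\bar v$ minimize $\|v-\sigma^2\|$ over $\mathcal V$, chosen as a measurable function of $\hat\lambda$. For $v\in\mathcal V$, put
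$$d_v=v-\bar v,\qquad g_v(x,z)=(z-v(x))^2-(z-\bar v(x))^2.$$
Then $|g_v(x,z)|\le C(1+z)$ for $z\ge0$. By convexity,
$$Pg_v=\|v-\sigma^2\|^2-\|\bar v-\sigma^2\|^2\ge\|d_v\|^2.$$

**Step 1. Reduction to an independent sample.** For $v=\hat\sigma^2_{\mathtt C}$ we have $\sum_ig_v(W_i)\le0$. Therefore
$$N\mathcal E(\hat\sigma^2_{\mathtt C})\le\mathbb E\sup_{v\in\mathcal V}\sum_{i=1}^N\{Pg_v-2g_v(W_i)\}.$$
Split the sum into two blocks of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Since $\hat\lambda$ is a symmetric function of the observations, it suffices to treat a block $[k]$ with $k\le\lceil N/2\rceil$. On this block $N/(N-i+1)\le2$. By Theorem 2, replacing each $W_i$ by $W_i'$ changes the expected supremum by at most $CN\{\delta^2+\rho(M_1)\}$.

**Step 2. The independent sample.** We condition on $\hat\lambda$ and use offset symmetrization [14]. With $h_v=2g_v-d_v^2/2$,
$$Pg_v-2g_v(W_i')\le Ph_v-h_v(W_i')-\tfrac12\big\{\|d_v\|^2+d_v(X_i')^2\big\}.$$
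Introduce a ghost sample and independent signs $\epsilon_i$. The expected supremum of the sum over $[k]$ is then at most
$$2\,\mathbb E\sup_{v\in\mathcal V}\sum_{i\le k}\big\{\epsilon_ih_v(W_i')-\tfrac12d_v(X_i')^2\big\}.$$
As a function of $d_v(X_i')\in[-2b,2b]$, the quantity $h_v(W_i')$ is Lipschitz with constant $C(1+Z_i')$. By (F3), we may replace it by $C(1+Z_i')d_v(X_i')$.

Given the $X_i'$, the variables $\epsilon_i(1+Z_i')$ are independent, centered and uniformly subexponential. Lemma 1, with zeros in the remaining coordinates, gives the bound $CN\psi(M_2)$. This proves Theorem 1.

For Corollary 1, use the same two blocks and the same replacement. Then apply Hoeffding's maximal inequality conditionally on $\hat\lambda$. ∎

## B Proof of Theorem 2

Write $M=M_1$, $\psi=\psi(M)$, $\rho=\rho(M)$ and $\mathbf X=(X_1,\dots,X_N)$. Define
$$A=(f_j(X_i))_{i,j},\quad K=A\Lambda^M,\quad \mathbf f=(f^*(X_i))_i,\quad \sigma_i=\sigma(X_i),\quad D=\operatorname{diag}(\sigma_i).$$
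The response vector is $\mathbf Y=\mathbf f+D\xi$, and $\hat\theta=A\hat\lambda$ is its projection on the polytope $K$.

For $\theta\in K$, let $\lambda(\theta)$ be the point that the tie-breaking rule selects from $\{\lambda\in\Lambda^M:A\lambda=\theta\}$. Then $\hat\lambda=\lambda(\hat\theta)$. Given $\mathbf X$, the variables $\hat\lambda$ and $\hat\theta$ therefore determine each other.

For a nonempty face $F$ of $K$, including $K$ itself, let $V_F$ be its direction space and $C_F$ its normal cone. We write $\operatorname{ri}$ for relative interior, and we use these standard properties of polytopes:

- $C_F$ is a convex cone of full dimension in $V_F^\perp$.
- For $r\in\operatorname{ri}C_F$, the maximizers of $\langle r,\cdot\rangle$ over $K$ are exactly the points of $F$.
- The convex sets $\operatorname{ri}F+C_F$ partition $\mathbb R^N$. On each of them, projection on $K$ coincides with projection on the affine hull of $F$.

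Let $\hat F$ be the face with $\hat\theta\in\operatorname{ri}\hat F$. Integrals over a convex set use the Lebesgue measure of its affine hull, which is a unit mass in dimension zero.

**Step 1. Error of the fit and dimension of the face.** Fix $\mathbf X$, and let $\theta^0$ be the projection of $\mathbf f$ on $K$. Projections on a convex set satisfy $|\hat\theta-\theta^0|^2\le\langle D\xi,\hat\theta-\theta^0\rangle$. By Lemma 1,
$$\mathbb E|\hat\theta-\theta^0|^2\le\mathbb E\sup_{t\in K-\theta^0}\{2\langle D\xi,t\rangle-|t|^2\}\le CN\psi.$$
The projection is Lipschitz, and its divergence equals $\dim\hat F$ almost everywhere. Gaussian integration by parts and Lemma 1 give
$$\mathbb E\dim\hat F=\mathbb E\langle D^{-1}\xi,\hat\theta-\theta^0\rangle\le\mathbb E|\hat\theta-\theta^0|^2+CN\psi\le CN\psi. \tag{2}$$
Averaging over $\mathbf X$, we have $\mathbb E|\theta^0-\mathbf f|^2\le N\delta^2$. By exchangeability, $u_i=\hat\theta_i-f^*(X_i)$ satisfies
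$$\mathbb Eu_i^2\le C(\delta^2+\psi). \tag{3}$$

**Step 2. Conditional law of a residual.** Let $\mathcal F_i$ be generated by $\mathbf X$, $\hat\lambda$ and $\xi_1,\dots,\xi_{i-1}$. Let $\nu_i$ be the conditional law, given $\mathcal F_i$, of
$$(Y_i-\hat\theta_i)/\sigma_i=\xi_i-u_i/\sigma_i.$$
With the class $\mathcal L$ and the functional $\Delta$ of Lemma 2, we claim that $\nu_i\in\mathcal L$ almost surely and
$$\mathbb E\Delta(\nu_i)\le C\Big\{\delta^2+\frac{N\rho}{N-i+1}\Big\}. \tag{4}$$

Fix $\mathbf X$ and $\xi_1,\dots,\xi_{i-1}$, and put $\eta=(\xi_i,\dots,\xi_N)$. For each face $F$, the projection of $\mathbf Y$ on the affine hull of $F$ is an affine function of $\eta$. It is thus a one-to-one function of $Q_F\eta$, for an orthogonal projector $Q_F$ of rank at most $\dim F$.

The event $\{\hat F=F\}$ is convex in $\eta$. On this event, conditioning on $\mathcal F_i$ fixes $Q_F\eta$. It also restricts the independent Gaussian vector $(I-Q_F)\eta$ to a convex set of probability
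$$w_F=\mathbb P(\hat F=F\mid Q_F\eta)>0.$$
The conditional density of $\eta$ on the resulting affine subspace is $e^{-\xi_i^2/2}$ times a log-concave function. By (F1), the conditional law of $\xi_i$ belongs to $\mathcal L$. Since $u_i/\sigma_i$ is $\mathcal F_i$-measurable, so does $\nu_i$.

Let $\mu=\mathbb E[\eta\mid\mathcal F_i]$. By (F5), on $\{\hat F=F\}$ we have $|\mu|^2\le|Q_F\eta|^2+2\log(1/w_F)$. Hence
$$\mathbb E\big[\mathbf 1\{\hat F=F\}e^{|\mu|^2/4}\big]\le\mathbb E\big[w_F^{1/2}e^{|Q_F\eta|^2/4}\big]\le2^{(\dim F)/2}.$$
A face of dimension $k-1$ is determined by $k$ affinely independent columns of $A$, so there are at most $(eM/k)^k$ such faces. With $\hat k=1+\dim\hat F$, it follows that
$$\mathbb E\exp\big\{|\mu|^2/4-\hat k\log(4eM/\hat k)\big\}\le\sum_{k\ge1}4^{-k}2^{k/2}\le1.$$
Remove the conditioning, put $\bar k=\mathbb E\hat k\le M$, and apply Jensen's inequality twice:
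$$\mathbb E|\mu|^2\le4\bar k\log(4eM/\bar k).$$
If $M\le\sqrt N$, the right side is at most $CM=CN\rho$. Otherwise it is at most $4\bar k\log(4eM/\sqrt N)+4\sqrt N$, which is at most $CN\rho$ by (2).

Permuting the observations $i,\dots,N$ preserves $\mathcal F_i$. All coordinates of $\mu$ therefore have the same second moment, and $m_i=\mathbb E[\xi_i\mid\mathcal F_i]$ satisfies
$$\mathbb Em_i^2\le CN\rho/(N-i+1).$$
The law of total variance gives $\mathbb E[1-\operatorname{Var}(\xi_i\mid\mathcal F_i)]=\mathbb Em_i^2$. Thus $\mathbb E\Delta(\nu_i)\le3\mathbb Em_i^2+2b\,\mathbb Eu_i^2$, and (4) follows from (3).

**Step 3. Deleting one observation.** Let $\hat\lambda^{(i)}$ be the weights computed without observation $i$. We claim that
$$\operatorname{TV}\big(\operatorname{Law}(\hat\lambda,\mathbf X),\operatorname{Law}(\hat\lambda^{(i)},\mathbf X)\big)\le C(\delta^2+\rho). \tag{5}$$

By symmetry take $i=1$, and fix $\mathbf X$. Let $\pi$ delete the first coordinate. Let $h_F$ be the squared norm of the projection of the first basis vector $e_1$ on $V_F$.

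Call $F$ *regular* if $r_1$ takes both signs on $C_F$. For such a face, $h_F<1$ and $\pi$ is injective on $V_F$. Moreover,
$$S_F=\operatorname{ri}C_F\cap\{r_1=0\}$$
has full measure in $C_F\cap\{r_1=0\}$.

*Step 3.1. The reduced problem.* Let $F$ be regular, $\theta\in\operatorname{ri}F$ and $r\in S_F$. Suppose that $\pi\mathbf Y=\pi(\theta+r)$. For $z\in K$,
$$\langle\pi r,\pi z-\pi\theta\rangle=\langle r,z-\theta\rangle\le0,$$
with equality only when $z\in F$. So $\pi\theta$ is the projection of $\pi\mathbf Y$ on $\pi K$, and $\theta$ is its only preimage in $K$. The set of minimizers of the reduced problem is therefore $\{\lambda:A\lambda=\theta\}$, which gives $\hat\lambda^{(1)}=\lambda(\theta)$.

This also shows that distinct triples $(F,\theta,r)$ give distinct points $\pi(\theta+r)$. The spaces $\pi V_F$ and $\pi(V_F^\perp\cap e_1^\perp)$ are orthogonal complements in $\mathbb R^{N-1}$. On the first of the original spaces, $\pi$ multiplies volume by $\sqrt{1-h_F}$, and on the second it is an isometry.

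Let $\varphi_j$ be the density of $Y_j$ given $\mathbf X$. For every Borel set $B$, a change of variables gives
$$\mathbb P(\hat\lambda^{(1)}\in B\mid\mathbf X)\ge\sum_{F\text{ regular}}\int_{\operatorname{ri}F}\mathbf 1\{\lambda(\theta)\in B\}\sqrt{1-h_F}\;I(\theta)\,d\theta, \tag{6}$$
where $I(\theta)=\int_{S_F}\prod_{j\ge2}\varphi_j(\theta_j+r_j)\,dr$.

*Step 3.2. Comparison with the full problem.* The density of $\hat\theta$ on $\operatorname{ri}F$ is
$$a(\theta)=\int_{C_F}\prod_{j\ge1}\varphi_j(\theta_j+r_j)\,dr.$$
The linear form $r\mapsto r_1$ has norm $\sqrt{1-h_F}$ on $V_F^\perp$. For regular $F$, the conditional density of $Y_1-\hat\theta_1$ at zero, given $\hat\theta=\theta$, is therefore
$$\frac{\varphi_1(\theta_1)I(\theta)}{a(\theta)\sqrt{1-h_F}}=\frac{p_{\nu_1}(0)}{\sigma_1\sqrt{2\pi}}.$$
Here $p_{\nu_1}$ is the density of $\nu_1$ relative to the standard normal law. Both sides are values of log-concave versions at an interior point of the support, so the identity holds pointwise. Since $\varphi_1\le1/(\sigma_1\sqrt{2\pi})$,
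$$\sqrt{1-h_F}\;I(\theta)\ge(1-h_F)\,p_{\nu_1}(0)\,a(\theta).$$

If $\Delta(\nu_1)\le c_0$, Lemma 2(i) shows that $\hat F$ is regular and that $p_{\nu_1}(0)\ge1-C\Delta(\nu_1)$. Insert this in (6), and use $\mathbf 1\{\Delta>c_0\}\le\Delta/c_0$ for the other case. We obtain
$$\mathbb P(\hat\lambda\in B\mid\mathbf X)-\mathbb P(\hat\lambda^{(1)}\in B\mid\mathbf X)\le\mathbb E[h_{\hat F}+C\Delta(\nu_1)\mid\mathbf X].$$
By exchangeability, $\mathbb Eh_{\hat F}=\mathbb E\dim\hat F/N$. Now (5) follows from (2) and (4).

**Step 4. The coupling.** Each maximal coupling below uses its own independent auxiliary randomness.

Given $(\hat\lambda,X_1,\dots,X_{i-1})$, couple $X_i$ maximally with a variable $X_i'$ of law $P_X$. By induction, the $X_i'$ are i.i.d. and jointly independent of $\hat\lambda$. Since $X_i$ is independent of $(\hat\lambda^{(i)},X_{<i})$, two applications of (5) give
$$\mathbb P(X_i\ne X_i')=\operatorname{TV}\big(\operatorname{Law}(\hat\lambda,X_{\le i}),\operatorname{Law}(\hat\lambda,X_{<i})\otimes P_X\big)\le C(\delta^2+\rho).$$

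Next, given $\mathcal F_i$, couple $R_i=\hat Z_i/\sigma_i^2$ maximally with a $\chi_1^2$ variable $R_i'$. Lemma 2(ii) gives
$$\mathbb E\big[(1+R_i+R_i')\mathbf 1\{R_i\ne R_i'\}\big]\le C\,\mathbb E\Delta(\nu_i).$$
The variables $R_1',\dots,R_{i-1}'$ are determined by $\mathcal F_i$ and earlier auxiliary randomness. Hence the $R_i'$ are i.i.d. and jointly independent of $(\mathbf X,\mathbf X',\hat\lambda)$.

Set $Z_i'=\sigma^2(X_i')R_i'$. The sample $(X_i',Z_i')_{i\le N}$ has the required law and is independent of $\hat\lambda$. The random variable in the theorem is at most
$$b(1+R_i+R_i')\mathbf 1\{R_i\ne R_i'\}+b(1+2R_i')\mathbf 1\{X_i\ne X_i'\}.$$
Taking expectations and using (4) completes the proof. ∎

## C Proof of Theorem 3

We prove each term separately. A dictionary or list of candidates that is too short is completed by repeating elements.

**Step 1. The term $\psi(M_2)$.** This is the argument of [22]. Let $M=M_2$, let $X$ be uniform on $\{-1,1\}^M$, and take $f^*=f_j=0$. Use the candidates $v_m(x)=1+x_m/2$, which do not depend on $\lambda$, and let $\sigma^2=v_\beta$. The oracle error is zero, and $\|v_\beta-v_{\beta'}\|^2=|\beta-\beta'|^2/4$. The Kullback divergence between the laws of the samples is at most $CN|\beta-\beta'|^2$.

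For $1\le k\le M/2$, the Gilbert–Varshamov bound gives at least $(M/k)^{ck}$ subsets $S\subset[M]$ of size $k$ whose pairwise symmetric differences have size at least $k/4$. Consider the hypotheses
$$\beta^S=(1-kt)M^{-1}\mathbf 1+t\mathbf 1_S,\qquad t^2=\min\{k^{-2},\,c'\log(M/k)/N\},$$
with $c'$ small. Fano's inequality, or Le Cam's bound when there are two hypotheses [23, Chapter 2], gives risk at least $ckt^2$. The choice
$$k=\max\Big\{1,\Big\lfloor\tfrac12\min\big(M,\sqrt{N/L(M)}\big)\Big\rfloor\Big\}$$
yields $c\min\{1,\psi(M)\}$.

**Step 2. The term $\rho(M_1)$.** Step 1 gives a lower bound $c/N$. We may therefore assume that $N$ exceeds a large absolute constant and that $M_1\ge16$.

If $M_1<32\sqrt N$, take $\ell=1$ and $s=\lfloor\min(M_1/16,\sqrt N)\rfloor$. Otherwise take
$$\ell=\big\lfloor\min\{N^{1/3},\log_{32}(M_1/\sqrt N)\}\big\rfloor,\qquad s=\lfloor\sqrt{N\ell}\rfloor.$$
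In both cases,
$$1\le\ell\le N^{1/3},\quad 1\le s\le\sqrt{N\ell},\quad s16^\ell\le M_1,\quad c\min\{1,\rho(M_1)\}\le s\ell/N\le1. \tag{7}$$

*Step 2.1. The instances.* Put $p=s4^\ell$, and split $[p]$ into $s$ equal groups. Let $\kappa\le1/4$ be a constant chosen below. The law of $X$ has three parts:

- mass $1/2$ spread uniformly on the cube $[-1,1]^p$;
- mass $\kappa/N$ at each of $s\ell$ points $x_{ak}$ outside the cube, for $a\in[s]$ and $k\in[\ell]$, which we call *markers*;
- the remaining mass, at least $1/4$, at one further point $x_0$.

Let $g_j$ be the $j$th coordinate on the cube and zero elsewhere. Put $f^*=p^{-1}\sum_jg_j$. For $0<\varepsilon\le1/\ell$, the dictionary consists of the functions
$$g_j+h_1+\dots+h_\ell,\qquad j\text{ in group }a,\qquad h_k\in\{\pm\varepsilon\mathbf 1_{x_{ak}},\ \pm\varepsilon^2\mathbf 1_{x_0}\},$$
indexed by $(j,h_1,\dots,h_\ell)$. There are $s16^\ell$ elements and their average is $f^*$, so $\delta=0$.

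We say that such an element *flags* $x_{ak}$ if $h_k=\pm\varepsilon^2\mathbf 1_{x_0}$. Define
$$t_{ak}(\lambda)=\min\big\{1,\ s\times(\text{total weight of the elements that flag }x_{ak})\big\}.$$
Draw independent uniform signs $J$ and $\omega_{ak}$. At the markers, set
$$\sigma^2(x_{ak})=1+\tfrac12J\omega_{ak},\qquad v_{\lambda,\pm}(x_{ak})=1\pm\tfrac12\omega_{ak}t_{ak}(\lambda).$$
Elsewhere these three functions equal $1$. The noise is Gaussian.

Each element flags at most $\ell$ markers. The candidates are thus Lipschitz in the sense of Assumption 3, with constant $\kappa s\ell/(2N)\le1$.

*Step 2.2. What the weights reveal.* The joint law of $(J,\omega,\mathcal D_N)$ does not depend on $\varepsilon$. Fix a realization and let $\varepsilon\to0$.

By first-order optimality, an element $f$ of positive weight maximizes $\sum_i(Y_i-f_{\hat\lambda}(X_i))f(X_i)$ over the dictionary. Each of its terms $h_k$ is therefore optimal among the four choices.

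At an empty atom the residual sum is zero. At an occupied atom it converges to the sum of the responses there, which is almost surely nonzero. For all small enough $\varepsilon$, we conclude that:

1. no element of positive weight flags an occupied marker;
2. if $x_0$ is occupied, each element of positive weight flags all the empty markers of its group.

Let $G_\varepsilon$ be the event in item 1. It depends only on $\mathcal D_N$, and $\mathbb P(G_\varepsilon)\to1$.

The least squares criterion converges uniformly to a constant plus the criterion for $(g_j)$ on the observations in the cube. When that problem has a unique minimizer, the total weights of the groups converge to its group weights $w_a$.

With probability at least $1/2$, the point $x_0$ is occupied and the cube contains at least $N/4$ observations. Conditionally on the features outside the cube and their indices, Lemma 3 then applies. Let $O$ be the number of occupied markers, so that $\mathbb EO\le\kappa s\ell$. Item 2, Lemma 3 and Fatou's lemma give
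$$\liminf_{\varepsilon\to0}\mathbb E\sum_{a,k}t_{ak}(\hat\lambda)\ge(c_1-\kappa)s\ell, \tag{8}$$
where $c_1\in(0,1]$ does not depend on $\kappa$.

*Step 2.3. The error of any rule.* Let $\mathcal G$ be generated by $\mathcal D_N$ and the signs $\omega_{ak}$ at the empty markers. On $G_\varepsilon$, all inputs of the rule are $\mathcal G$-measurable.

The likelihood involves $(J,\omega)$ only through the products $J\omega_{ak}$ at occupied markers. Hence $J$ is uniform given $\mathcal G$. On $G_\varepsilon$, each empty marker thus contributes at least $\kappa/(4N)$ to the conditional risk, and
$$\mathbb E\|\hat v-\sigma^2\|^2\ge\frac\kappa{4N}\big\{s\ell\,\mathbb P(G_\varepsilon)-\mathbb EO\big\}.$$
The candidate with index $J$ has error
$$\|v_{\hat\lambda,J}-\sigma^2\|^2=\frac\kappa{4N}\sum_{a,k}(1-t_{ak}(\hat\lambda))^2\le\frac\kappa{4N}\Big\{s\ell-\sum_{a,k}t_{ak}(\hat\lambda)\Big\}.$$
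By (8), the average of $\mathcal E(\hat v)$ over $(J,\omega)$ is at least
$$\frac{\kappa s\ell}{4N}\,\big(c_1-2\kappa-o(1)\big),$$
where the $o(1)$ does not depend on the rule. Take $\kappa=c_1/4$ and then $\varepsilon$ small. Together with (7) and Step 1, this proves (a).

**Step 3. The term $\delta_0^2$.** By Step 1 we may assume $\delta_0^2\ge1/N$. Take a set $B$ with $P_X(B)=\delta_0^2$. Let $f^*=\mathbf 1_B$, $f_j=0$ and $\sigma^2=1$, with candidates $1$ and $1+\mathbf 1_B$.

The set $B$ is occupied with probability at least $1-e^{-1}$. In that case, the value of $\hat\sigma^2_{\mathtt C}$ on $B$ is the average of the $Y_i^2$ over $B$, clipped to $[1,2]$. Given the design, this average has mean $2$ and second moment at most $10$. By the Paley–Zygmund inequality, it is at least $3/2$ with probability at least $1/40$. Hence $\mathcal E(\hat\sigma^2_{\mathtt C})\ge c\delta_0^2$.

With (a), this gives the lower bound in (b). The upper bound follows from Theorem 1 and boundedness. ∎

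## D Proof of Theorem 4

**Step 1. The instances.** Divide $[0,1)$ into $N^2$ equal cells $B_j$. Draw independent uniform signs $J$ and $\omega_j$. Let $\omega(x)$ equal $\omega_j$ on the left half of $B_j$ and $-\omega_j$ on its right half. Relative to Lebesgue measure times counting measure, let $(X,Y)$ have density
$$p(x,0)=\tfrac12,\qquad p(x,1)=p(x,-1)=\tfrac18(2+J\omega(x)).$$
Then $X$ has density $1+J\omega/4\ge3/4$, and each cell has probability $N^{-2}$. Also $f^*=0$ and
$$\sigma^2=\frac{2+J\omega}{4+J\omega}=\frac{7+2J\omega}{15}.$$

Take the dictionary $\{\pm\mathbf 1_{B_j}\}$, for which $\delta=0$, and the candidates
$$v_{\lambda,\pm}=\frac{7\pm2\omega\,(1-N|f_\lambda|)_+}{15}.$$
Since $\int|f_\lambda-f_{\lambda'}|\,dP_X\le N^{-2}|\lambda-\lambda'|_1$, Assumption 3 holds. For every $\lambda$,
$$\|v_{\lambda,J}-\sigma^2\|^2\le\int N|f_\lambda|\,dP_X\le1/N.$$

**Step 2. The error of any rule.** Let $G$ be the event that the $X_i$ lie in distinct cells and that the number $k$ of nonzero responses is positive. Then
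$$\mathbb P(G)\ge1-\frac{N-1}{2N}-2^{-N}\ge\frac12.$$
On $G$, the fitted vector is the projection of $\mathbf Y$ on the unit $\ell_1$ ball, namely $\mathbf Y/k$. This uses all the weight. So $|f_{\hat\lambda}|=1/k$ on the $k$ cells with a nonzero response, and $f_{\hat\lambda}=0$ elsewhere. Both candidates equal $7/15$ on those $k$ cells. They depend only on the data and on the signs $\omega_j$ of the other cells.

The likelihood depends on $(J,\omega)$ only through the products $J\omega_j$ on the same $k$ cells. Given the data and the signs of the other cells, $J$ is therefore uniform. On those other cells, $\sigma^2(x)$ has conditional variance $4/225$. They have Lebesgue measure at least $1/2$, so
$$\mathbb E\|\hat v-\sigma^2\|^2\ge\mathbb P(G)\cdot\frac34\cdot\frac12\cdot\frac4{225}\ge\frac1{300}.$$
Some value of $(J,\omega)$ has risk at least this average. ∎

## E Technical lemmas

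We use the following known facts. Write $\gamma$ for the standard normal law on $\mathbb R$.

**(F1)** Marginals of an integrable log-concave function are log-concave [20]. In particular, a log-concave density on $\mathbb R$ has a log-concave survival function.

**(F2)** If $d\nu/d\gamma$ is log-concave, then the nondecreasing map that sends $\gamma$ to $\nu$ is $1$-Lipschitz [3].

**(F3)** Let $\epsilon_i$ be independent uniform signs, let $\phi_i$ be $L_i$-Lipschitz, and let $a$ be a bounded function on a bounded set $T\subset\mathbb R^k$. Then [16]
$$\mathbb E\sup_{t\in T}\Big\{\sum_i\epsilon_i\phi_i(t_i)+a(t)\Big\}\le\mathbb E\sup_{t\in T}\Big\{\sum_i\epsilon_iL_it_i+a(t)\Big\}.$$

**(F4)** Let $B$ be an $N'\times p$ matrix with independent entries uniform on $[-1,1]$, where $p\ge2$. The matrix deviation inequality [24, Theorem 9.1.1] gives
$$\mathbb E\sup_{\mu\in\Lambda^p}\Big||B\mu|-\sqrt{N'/3}\,|\mu|\Big|\le C\sqrt{\log p}.$$

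**(F5)** Suppose that $\mathbb Ee^{\langle a,W\rangle}\le e^{|a|^2/2}$ for all $a$. Then $|\mathbb E[W\mid E]|^2\le2\log(1/\mathbb P(E))$ for every event $E$ of positive probability. This follows from Jensen's inequality with $a=\mathbb E[W\mid E]$.

The first lemma is a standard application of Maurey's sampling argument.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with $\mathbb Ee^{|\zeta_i|/B}\le2$. Let $K$ be the convex hull of $M\ge2$ points of $[-B,B]^N$. Then*
$$\mathbb E\sup_{t\in K}\{\langle\zeta,t\rangle-|t|^2\}\le C_BN\psi(M).$$

*Proof.* Let $\Pi$ project on the span of $K$. The supremum is at most $|\Pi\zeta|^2/4$, whose mean is at most $C_BM$. This settles the case $M\le\sqrt N$. The case $L=L(M)>N$ is trivial.

Otherwise put $k=\lceil\sqrt{N/L}\rceil$. Each $t\in K$ is the mean of a random average $\tilde t$ of $k$ independently drawn generating points, and $\mathbb E|\tilde t|^2\le|t|^2+NB^2/k$. At a cost of $NB^2/k$, we may therefore restrict the supremum to such averages. Their number is at most $(e+eM/k)^k\le e^{3kL}$.

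For a small $\alpha>0$ depending on $B$, every $t\in K$ satisfies $\mathbb E\exp\{\alpha(\langle\zeta,t\rangle-|t|^2)\}\le1$. The expected maximum is thus at most $3kL/\alpha$. Both terms are at most $C_B\sqrt{NL}$. ∎

Let $\mathcal L$ consist of the point masses and the laws $\nu$ with a log-concave density $p_\nu=d\nu/d\gamma$. This class is invariant under translation. If $\nu\in\mathcal L$ has mean $m$ and variance $V$, then $V\le1$ by (F2), and we set
$$\Delta(\nu)=m^2+1-V.$$
Let $\bar\nu$ be the average of $\nu$ and its reflection about zero.

**Lemma 2.** *There are absolute constants $c_0,C>0$ such that every $\nu\in\mathcal L$ satisfies the following, with $\Delta=\Delta(\nu)$.*

*(i) If $\Delta\le c_0$, then $p_\nu$ exists and is positive and continuous on $[-4,4]$, and $p_\nu(0)\ge1-C\Delta$.*

*(ii) $\int(1+t^2)\,d|\bar\nu-\gamma|(t)\le C\Delta$.*

*Proof.* The integral in (ii) is at most $4+\Delta$, so we may assume $\Delta\le c_0$ with $c_0$ small. Then $\nu$ is not a point mass.

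Let $T$ be the map in (F2), let $G\sim\gamma$, and put $R(t)=t+m-T(t)$. Then $0\le R'\le1$ and $\mathbb ER(G)=0$. The Gaussian Poincaré inequality gives $\mathbb ER(G)^2\le\mathbb ER'(G)$. By integration by parts,
$$V=1-2\mathbb ER'(G)+\mathbb ER(G)^2\le1-\mathbb ER'(G).$$
Thus $\mathbb ER'(G)\le\Delta$. Since $\mathbb P(G>|t|)\le e^{-t^2/2}$,
$$|R(0)|\le\mathbb E|R(G)-R(0)|=\int R'(t)\,\mathbb P(G>|t|)\,dt\le C\Delta.$$
The normal density is bounded below on $[-6,6]$, so $|R|\le C\Delta$ there.

Let $\gamma_m=\mathcal N(m,1)$. As $T$ is monotone and $m$ is small, we obtain $|\nu(I)-\gamma_m(I)|\le C\Delta$ for every interval $I\subset[-5,5]$. The log-concave function
$$g(t)=\frac{d\nu}{d\gamma_m}(t)=p_\nu(t)e^{-mt+m^2/2}$$
is consequently positive and continuous on $[-4,4]$.

By the mean value theorem, each of the intervals $[-4,-3]$, $[-2,-1]$, $[1,2]$ and $[3,4]$ contains a point where $|\log g|\le C\Delta$. Concavity between the two middle points gives $\log g(0)\ge-C\Delta$, which proves (i).

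Now extend the chord through the first two points to the right, and the chord through the last two points to the left. Concavity gives $\log g(t)\le C\Delta(1+|t|)$ for all $t$. The density $\bar p=d\bar\nu/d\gamma$ therefore satisfies
$$\bar p(t)\le\cosh(mt)\,e^{C\Delta(1+|t|)}\le e^{C\Delta(1+t^2)}.$$
For $c_0$ small, this gives $\int(1+t^2)(\bar p-1)_+\,d\gamma\le C\Delta$. Finally,
$$\int(1+t^2)(\bar p-1)\,d\gamma=m^2+V-1\ge-\Delta,$$
so the negative part obeys a bound of the same order. ∎

**Lemma 3.** *Let $N$ exceed a large absolute constant. Let $1\le\ell\le N^{1/3}$, $1\le s\le\sqrt{N\ell}$ and $N/4\le N'\le N$ be integers. Put $p=s4^\ell$, and split $[p]$ into $s$ equal groups. Let $B$ be as in (F4), let $\xi$ be an independent standard normal vector of $\mathbb R^{N'}$, and let $\bar\mu$ be the barycenter of $\Lambda^p$.*

*With probability at least $c$, the function $\mu\mapsto|B\bar\mu+\xi-B\mu|^2$ has a unique minimizer $\hat\mu$ on $\Lambda^p$, and the total weights $w_a$ that it gives to the groups satisfy*
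$$\sum_a\min\{1,sw_a\}\ge cs.$$

*Proof.* Put $q=4^\ell$. The hypotheses imply $\log p\le CN/s$ and $s/\ell\le N/s$.

*Step 1. The largest correlations.* Let $B_j$ be the columns of $B$. Given $\xi$, the variables $z_j=\langle\xi,B_j\rangle/|\xi|$ are i.i.d., symmetric and log-concave. They satisfy $\mathbb P(z_j>t\mid\xi)\le e^{-t^2/2}$ for $t\ge0$.

Choose $T=T(\xi)$ with $\mathbb P(z_j>T\mid\xi)=1/q$, so that $0<T\le\sqrt{2\log q}$. The function $-\log\mathbb P(z_j>t\mid\xi)$ is convex by (F1), and it increases by $\log(q/2)$ on $[0,T]$. Its slope beyond $T$ is therefore at least $\sqrt{\ell/8}$. Integrating the tail gives
$$\mathbb E\sum_j(z_j-T)_+^2\le16s/\ell\le16N/s.$$

Let $S=\{j:z_j>T\}$. Its size is binomial with mean $s$, so $\mathbb P(|S|\ge s/2)\ge1/8$ by the Paley–Zygmund inequality. On this event, let $\mu^0$ be uniform on $S$. Given $(\xi,S)$, the columns indexed by $S$ are i.i.d. By (F5), their mean has squared norm at most $2\log q$. Hence
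$$\mathbb E\big[|B\mu^0|^2\mid\xi,S\big]\le N/|S|+2\log q\le CN/s.$$
Also $\mathbb E|B\bar\mu|^2\le N/s$ and $\mathbb E|\xi|^2\le N$.

*Step 2. The norm of the weights.* For any minimizer $\hat\mu$, comparison with $\mu^0$ gives
$$|B(\hat\mu-\bar\mu)|^2\le|B(\mu^0-\bar\mu)|^2+2|\xi|\,|\hat\mu|\Big(\sum_j(z_j-T)_+^2\Big)^{1/2}.$$
Apply Markov's inequality to the bounds of Step 1 and to (F4). With probability at least $1/16$,
$$N|\hat\mu|^2\le C\big(N/s+N|\hat\mu|/\sqrt s\big),$$
and so $|\hat\mu|^2\le C/s$.

If some $|\xi_i|>2$, the response vector lies outside the convex hull of the columns. All minimizers are then supported on the columns in one hyperplane. These columns are almost surely affinely independent, so the minimizer is unique. For large $N$, the event
$$E=\{\hat\mu\text{ is unique and }|\hat\mu|^2\le C/s\}$$
thus has probability at least $1/32$.

*Step 3. The group weights.* The event $E$ is invariant under permutations of the columns. Given $E$, the coordinates of $\hat\mu$ are exchangeable, and
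$$\mathbb E\Big[\sum_aw_a^2\,\Big|\,E\Big]\le\frac Cs+\frac{q-1}{p-1}\le\frac{C+1}s.$$
With probability at least $1/64$, we therefore have both $E$ and $\sum_aw_a^2\le C_1/s$, where $C_1=2(C+1)$.

On this event, the groups with $w_a\le2C_1/s$ carry at least half of the weight. For each of them, $\min\{1,sw_a\}\ge sw_a/(2C_1)$. Summing gives $\sum_a\min\{1,sw_a\}\ge s/(4C_1)$. ∎
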